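# Forecast Combinations with Factor Graphical Models: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Seregina (2021) combine forecasts by removing common factors from the forecast errors and fitting a sparse graphical model to the residuals. They deduce consistency of the combination weights and of the mean squared forecast error from operator-norm rates developed in two companion papers. We give a short proof that starts from the model and uses neither paper. The weights depend on the precision matrix only through its row sums, so an average entrywise error bound is enough. For the Graphical Lasso, that bound follows from maximizing one concave function. The proof covers both of their estimators and replaces their four rates by a single sharper one, governed by the average degree of the graph.

## 1 Introduction

The optimal combination of $p$ forecasts, due to Bates and Granger (1969), gives each forecast a weight proportional to a row sum of the precision matrix of the forecast errors. When the errors share common factors, this matrix is generally dense. Lee and Seregina (2021), henceforth LS, therefore impose sparsity on the idiosyncratic part alone. They extract factors by principal component analysis (PCA), apply the Graphical Lasso (Friedman et al., 2008) or nodewise regression (Meinshausen and Bühlmann, 2006) to the residuals, and reassemble the two parts. Their main results, Theorems 1 and 2, give rates of convergence for the resulting weights and mean squared forecast error (MSFE).

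The proof printed in LS is the last step of a longer argument. It quotes $\ell_1$ operator-norm rates for the whole precision matrix from Lee and Seregina (2022) and Seregina (2021), and then applies a ratio bound of Callot et al. (2019). For the Graphical Lasso, the quoted rate rests on three successive theorems. They treat the estimated factors and loadings in the manner of Fan et al. (2013), then the idiosyncratic precision matrix, and then the full precision matrix. The later treatment in Lee and Seregina (2023) quotes the same rate. We know of no earlier proof that avoids this chain.

Several papers study the separate stages. Fan, Liu and Wang (2018) and Fan, Wang and Zhong (2018) bound the residual covariance through entrywise error bounds for eigenvectors. Rothman et al. (2008) and Janková and van de Geer (2018) analyze the Graphical Lasso through the local curvature of the likelihood, and pass to the correlation matrix when $p$ is large. Ravikumar et al. (2011) obtain bounds in terms of the maximum degree under an irrepresentability condition.

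This paper simplifies the argument in three places. First, it handles PCA by one identity between projections, with no expansion of the estimated factors and no entrywise eigenvector perturbation theorem. Second, it bounds the Graphical Lasso error by an explicit global maximum, with no localization or rescaling. Third, it replaces the perturbation of a $p\times p$ inverse by the comparison of two linear systems of fixed size. Beyond linear algebra and convexity, the proof uses only standard inequalities for scalar random variables, stated in the proof of Lemma 1.

Section 2 recalls the two graphical estimators, and Section 3 adds the factor structure. Section 4 states the assumptions and theorems. Section 5 concludes, and Section 6 contains the proofs.

**Notation.** The coordinate vectors of $\mathbb R^p$ are $u_1,\dots,u_p$, and $\iota$ is their sum. The eigenvalues of a symmetric matrix $U$ are $\Lambda_1(U)\ge\Lambda_2(U)\ge\cdots$. For any matrix, $\|U\|$ and $\|U\|_F$ are the spectral and Frobenius norms, and
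$$\|U\|_{\max}=\max_{i,j}|U_{ij}|,\qquad |U|_1=\sum_{i,j}|U_{ij}|,\qquad \langle U,V\rangle=\operatorname{tr}(U'V).$$
Positive constants $c,C$ depend only on the constants of the model, and $x\lesssim y$ means $x\le Cy$ for all large sample sizes.

## 2 Graphical Models

Both methods turn a sample covariance matrix $A\succeq0$ into a precision matrix estimate $\widehat\Omega$.

### 2.1 Graphical Lasso

With $W=A+\lambda I$, the weighted Graphical Lasso is
$$
\widehat\Omega=\arg\min_{U\succ0}\Big\{\langle W,U\rangle-\log\det U+\lambda\sum_{i\ne j}\sqrt{W_{ii}W_{jj}}\,|U_{ij}|\Big\}. \tag{2.1}
$$
The proof below applies unchanged to $W=A$.

### 2.2 Nodewise Regression

The Lasso regression of variable $j$ on the others can be written as
$$
\hat z\in\arg\min_{z:\,z_j=1}\big\{z'Az+2\lambda_j\|z_{-j}\|_1\big\},\qquad
\hat\tau_j^2=\hat z'A\hat z+\lambda_j\|\hat z_{-j}\|_1 , \tag{2.2}
$$
where $z_{-j}$ omits coordinate $j$. The regression coefficients are $-\hat z_{-j}$, and row $j$ of $\widehat\Omega$ is $\hat z'/\hat\tau_j^2$. This estimate need not be symmetric.

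## 3 Factor Graphical Models for Forecast Combinations

The forecast errors $e_t\sim\mathcal N(0,\Sigma)$, $t=1,\dots,T$, satisfy $e_t=Bf_t+\varepsilon_t$ with $\mathbb E[\varepsilon_t\mid f_t]=0$. The number of factors $q$ and their covariance $\Sigma_f\succ0$ are fixed. After absorbing $\Sigma_f^{1/2}$ into $B$, we have
$$\Sigma=BB'+\Sigma_\varepsilon,\qquad \Theta=\Sigma^{-1},\qquad \Omega=\Sigma_\varepsilon^{-1}.$$

Let $S=T^{-1}\sum_te_te_t'$, and let the columns of $\widehat B$ be its $q$ leading orthonormal eigenvectors. Put $P=\widehat B\widehat B'$ and $Q=I-P$. The estimated factors $\widehat B'e_t$ have sample covariance $\widehat\Sigma_f=\operatorname{diag}(\Lambda_1(S),\dots,\Lambda_q(S))$. The residuals $Qe_t$ have sample covariance
$$A=QS=SQ.$$
*Factor GLASSO* and *Factor MB* (Algorithms 3 and 4 of LS) compute $\widehat\Omega$ from this $A$ by (2.1) and (2.2), respectively, and return
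$$
\widehat\Theta=\widehat\Omega-\widehat\Omega\widehat B\big[\widehat\Sigma_f^{-1}+\widehat B'\widehat\Omega\widehat B\big]^{-1}\widehat B'\widehat\Omega. \tag{3.1}
$$

Set $a=\iota'\Theta\iota/p$ and $\hat a=\iota'\widehat\Theta\iota/p$. As in LS, the optimal weights, their MSFE and the plug-in estimates are
$$
w=\frac{\Theta\iota}{pa},\qquad \widehat w=\frac{\widehat\Theta\iota}{p\hat a},\qquad
\mathrm{MSFE}(w,\Sigma)=\frac1{pa},\qquad \mathrm{MSFE}(\widehat w,\widehat\Sigma)=\frac1{p\hat a}. \tag{3.2}
$$

## 4 Asymptotic Properties

Let $d_j$ count the nonzero off-diagonal entries in column $j$ of $\Omega$, and put $d=\max_jd_j$ and $s=\sum_jd_j$. Define
$$
k_j=1+d_j,\qquad k=1+d,\qquad \bar k=\frac1p\sum_jk_j=1+\frac sp,\qquad
\omega=\omega_T=\sqrt{\frac{\log p}{T}}+\frac1{\sqrt p}.
$$

### 4.1 Assumptions

We let $p,T\to\infty$ and assume the following for some constants $c_0,C_0,r>0$.

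**(A.1)** (Spiked covariance) The eigenvalues of $\Sigma_\varepsilon$ lie in $[c_0,C_0]$, and $a\ge c_0$.

**(A.2)** (Pervasive factors) $B'B\succeq c_0pI$ and $\|B\|_{\max}\le C_0$.

**(A.3)** (Strong mixing) The process $(e_t)$ has strong mixing coefficients $\alpha(n)\le\exp(-c_0n^r)$. Either it is jointly Gaussian over time, or $(\log p)^{1+2/r}=o(T)$.

For a sufficiently large constant $K\ge1$, depending only on $c_0,C_0,q,r$, the penalties satisfy
$$
\lambda\ge K\omega\quad\text{(Factor GLASSO)},\qquad K\omega\le\lambda_j\le\lambda\ \text{ for all }j\quad\text{(Factor MB)}. \tag{4.1}
$$

Our (A.2) follows from (A.2) and (C.1) of LS. We do not assume their conditions (B.1)–(B.3) on the sample covariance and its eigenstructure. Their remaining hypotheses need to be made precise in four respects.

1. Their (A.1) asks that $\Lambda_1(\Sigma)$ be bounded, which contradicts pervasiveness. The role of that clause is to give $a\ge c_0$. We assume only this consequence, as do Lee and Seregina (2023).
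2. We take "bounded non-spiked eigenvalues" to mean the bounds on $\Sigma_\varepsilon$ in (A.1). The paper from which LS quote their rate assumes these bounds and more (Lee and Seregina, 2022, Assumption (A.3)(b)).
3. LS assume Gaussian errors. For a Gaussian process, our (A.3) is just their mixing condition. The second alternative in (A.3) covers errors that are Gaussian only at each date, under a growth condition met by every polynomial $p$.
4. LS write $\lambda\asymp\omega_T$ and $\lambda_j\asymp\omega_T$. As usual for the Lasso, we understand the lower constant to be large enough. Subsection 6.3 shows that consistency can fail otherwise.

### 4.2 Convergence of the Weights and the MSFE

LS state their rates in terms of sequences with $d=O(d_T)$ and $s=O(s_T)$, the maximum degree $\bar d$, and positive random sequences with $\omega_T/\varrho_{1T}\xrightarrow{p}0$ and $\omega_T/\varrho_{2T}\xrightarrow{p}0$. We take $d_T,s_T\ge1$ and $\bar d=\max(d,1)$, since for diagonal $\Omega$ their rates could otherwise vanish.

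**Theorem 1.** *Assume (A.1)–(A.3) and (4.1). If $k\lambda\to0$, both estimators satisfy*
$$\|\widehat w-w\|_1=O_P(\bar k\lambda).$$
*In particular, the following hold when $\lambda\asymp\omega_T$.*

*(i) For Factor GLASSO, $\varrho_{1T}d_T^2s_T\xrightarrow{p}0$ implies $\|\widehat w-w\|_1=O_P(\varrho_{1T}d_T^2s_T)=o_P(1)$.*

*(ii) For Factor MB, $\varrho_{2T}\bar d^{\,3}\xrightarrow{p}0$ implies $\|\widehat w-w\|_1=O_P(\varrho_{2T}\bar d^{\,3})=o_P(1)$.*

**Theorem 2.** *Assume (A.1)–(A.3) and (4.1). If $k\lambda\to0$, both estimators satisfy*
$$\left|\frac{\mathrm{MSFE}(\widehat w,\widehat\Sigma)}{\mathrm{MSFE}(w,\Sigma)}-1\right|=O_P(\bar k\lambda).$$
*In particular, the following hold when $\lambda\asymp\omega_T$.*

*(i) For Factor GLASSO, $\varrho_{1T}d_Ts_T\xrightarrow{p}0$ implies that this error is $O_P(\varrho_{1T}d_Ts_T)=o_P(1)$.*

*(ii) For Factor MB, $\varrho_{2T}\bar d^{\,2}\xrightarrow{p}0$ implies that this error is $O_P(\varrho_{2T}\bar d^{\,2})=o_P(1)$.*

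Parts (i) and (ii) are Theorems 1 and 2 of LS. The displayed bounds apply more widely. The conditions of LS for Factor GLASSO force $s=o(\sqrt p)$, which excludes even a tridiagonal $\Omega$ with $s=2(p-1)$. For that matrix, and for every graph of bounded degree, the displayed bounds give the rate $\omega_T$.

## 5 Conclusions

Consistency of the combination weights and the MSFE needs only a bound on the average row error of the idiosyncratic precision estimate. Working with that quantity shortens the proof and gives Factor GLASSO and Factor MB the same rate under the same sparsity condition. The argument neither uses nor recovers the operator-norm rates for $\widehat\Theta$ in the companion papers.

## 6 Appendix

We prove four lemmas under (A.1)–(A.3), (4.1) and $k\lambda\to0$. Note that $k\omega\to0$, $\log p=o(T)$ and $\sqrt p\,\omega\ge1$. Implied constants do not depend on $K$.

Let $\Pi=B(B'B)^{-1}B'$ and write $g^\perp=g-\Pi g$, so that $\Sigma g^\perp=\Sigma_\varepsilon g^\perp$. Let $\mathcal G$ be the set of columns of $I$ and of $\Omega$. Every $g\in\mathcal G$ has $\|g\|_2\lesssim1$. By (A.2) and $\|\Omega u_j\|_1\lesssim\sqrt{k_j}$,
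$$
\|B\|\lesssim\sqrt p,\qquad \|\Pi u_j\|_2\lesssim p^{-1/2},\qquad \|\Pi\Omega u_j\|_2\lesssim\sqrt{k_j/p}. \tag{6.1}
$$

**Lemma 1** (Sampling error). *With probability tending to one,*
$$
\|S-\Sigma\|_{\max}\lesssim\omega\qquad\text{and}\qquad\max_{g\in\mathcal G}\|(S-\Sigma)g^\perp\|_\infty\lesssim\omega. \tag{6.2}
$$

*Proof.* The variances $u_i'\Sigma u_i$ and $(g^\perp)'\Sigma g^\perp$ are bounded. By polarization and a union bound over $O(p^2)$ pairs, it suffices to show that
$$\Pr\big(|v'(S-\Sigma)v|>C\sqrt{\log p/T}\big)\lesssim p^{-3}$$
uniformly over nonrandom $v$ with $v'\Sigma v\le1$.

Suppose the process is Gaussian. The inequality of Davydov (1968) gives $|\operatorname{Cov}(U,V)|\lesssim\alpha(n)^{1/2}\|U\|_{L^4}\|V\|_{L^4}$ for variables $n$ periods apart. Hence the covariance matrix of $(v'e_t)_{t\le T}$ has bounded absolute row sums, and so bounded eigenvalues $\mu_t\ge0$. Now $Tv'(S-\Sigma)v$ is distributed as $\sum_t\mu_t(\xi_t^2-1)$ with independent standard normal $\xi_t$. By Laurent and Massart (2000, Lemma 1), this sum exceeds $2\|\mu\|_2\sqrt x+2\|\mu\|_\infty x$ in absolute value with probability at most $2e^{-x}$. Take $x=3\log p$.

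Under the other alternative in (A.3), use Merlevède et al. (2011, Theorem 1 and Remarks 1 and 3). For centered $Y_t$ with the stated mixing rate and $\Pr(|Y_t|>y)\le e^{1-y}$, their result gives
$$
\Pr\Big(\Big|\sum_{t\le T}Y_t\Big|\ge x\Big)\le T\exp\big(-cx^{r/(1+r)}\big)+2\exp(-cx^2/T)\qquad(x>1,\ T\ge4).
$$
Take $Y_t=((v'e_t)^2-v'\Sigma v)/2$ and $x=C\sqrt{T\log p}$ with $C$ large. The growth condition makes the first term $o(p^{-3})$. ∎

From now on we work on the event (6.2), and the argument is deterministic.

In the next lemma, the bound on $Q\Pi$ is the argument of Davis and Kahan (1970). Bounding eigenvector entries by the diagonal of the matrix is a familiar device for dynamic factor models (see Forni et al., 2017).

**Lemma 2** (Principal components).

*(a) $\Lambda_q(S)\gtrsim p$, $\ \max_i\|Pu_i\|_2\lesssim p^{-1/2}$, and $\|Q\Pi\|\lesssim\omega$.*

*(b) $\|Ag-\Sigma_\varepsilon g^\perp\|_\infty\lesssim\omega$ for all $g\in\mathcal G$. In particular, $\|A-\Sigma_\varepsilon\|_{\max}\lesssim\omega$.*

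*Proof.* (a) The matrix $R=S-BB'$ has $\|R\|\le C_0+p\|S-\Sigma\|_{\max}\lesssim p\omega$. Weyl's inequality gives $\Lambda_q(S)\gtrsim p$ and $\|A\|=\Lambda_{q+1}(S)\lesssim p\omega$. Since $S_{ii}\lesssim1$, the diagonal entries of the inequalities $\Lambda_q(S)P\preceq S$ and $A^2\preceq\|A\|S$ give
$$\|Pu_i\|_2\lesssim p^{-1/2},\qquad \|Au_i\|_2\lesssim\sqrt{p\omega}.$$
Multiply $QBB'=A-QR$ on the right by the pseudoinverse of $BB'$, whose norm is at most $1/(c_0p)$. This gives $\|Q\Pi\|\lesssim\omega$.

(b) Since $A=(I-P)S=AQ$,
$$
Ag-\Sigma_\varepsilon g^\perp=(S-\Sigma)g^\perp-PSg^\perp+A(Q\Pi)\Pi g .
$$
By (6.2), the first term has entries $O(\omega)$. It follows that $\|Sg^\perp\|_2\lesssim1+\sqrt p\,\omega\lesssim\sqrt p\,\omega$. By Cauchy–Schwarz, entry $i$ of the second term and of the third are bounded by
$$
\|Pu_i\|_2\|Sg^\perp\|_2\lesssim\omega,\qquad
\|Au_i\|_2\|Q\Pi\|\,\|\Pi g\|_2\lesssim\omega\sqrt{k\omega}\lesssim\omega .
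$$
For the last claim, take $g=u_j$ and use $\|\Sigma_\varepsilon\Pi u_j\|_2\lesssim p^{-1/2}$. ∎

For the unweighted Graphical Lasso, Janková and van de Geer (2018, Theorem 1) obtain an $\ell_1$ error of order $(p+s)\lambda$ when that quantity is small. The next lemma needs only $k\lambda$ to be small. Its first part adapts the use of convex conjugates in oracle inequalities (Bühlmann and van de Geer, 2011, Chapter 6), taking the exact conjugate of the log-determinant as in the dual problem of Banerjee et al. (2008). Its second part is the usual Lasso argument (Bickel et al., 2009; van de Geer et al., 2014), with Lemma 2(b) as input.

**Lemma 3** (Graphical models). *The error $\Delta=\widehat\Omega-\Omega$ satisfies $|\Delta|_1\lesssim p\bar k\lambda$ for (a) Factor GLASSO and (b) Factor MB.*

*Proof.* (a) Let $J$ be the support of $\Omega$, which contains the diagonal and has $p\bar k$ elements. Put $\ell(U)=\langle\Sigma_\varepsilon,U\rangle-\log\det U$. Comparing the objective (2.1) at $\widehat\Omega$ and at $\Omega$ gives $\sum_{i,j}t_{ij}\le\ell(\Omega)-\ell(\widehat\Omega)$, where
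$$
t_{ij}=(W-\Sigma_\varepsilon)_{ij}\Delta_{ij}+\mathbf 1_{i\ne j}\,\lambda\sqrt{W_{ii}W_{jj}}\,\big(|\widehat\Omega_{ij}|-|\Omega_{ij}|\big).
$$
By Lemma 2(b), $W_{ii}\in[c_0/2,2C_0]$. Outside $J$ we therefore have $t_{ij}\ge(c_0\lambda/2-C\omega)|\Delta_{ij}|\ge c\lambda|\Delta_{ij}|$, provided $K$ is large. On $J$ we have $t_{ij}\ge-C\lambda|\Delta_{ij}|$.

Define the symmetric matrix $M$ by $M_{ij}=(c+C)\lambda\operatorname{sign}(\Delta_{ij})$ on $J$ and $M_{ij}=0$ elsewhere. Then
$$
c\lambda|\Delta|_1\le\langle M,\Delta\rangle+\ell(\Omega)-\ell(\widehat\Omega)
\le\sup_{U\succ0}\big\{\langle M,U-\Omega\rangle+\ell(\Omega)-\ell(U)\big\}.
$$
Each row of $M$ has at most $k$ nonzero entries, so $N=\Omega^{1/2}M\Omega^{1/2}$ has $\|N\|\lesssim k\lambda\to0$. Hence $\Sigma_\varepsilon-M\succ0$, and the concave function in braces is maximized at its stationary point $U=(\Sigma_\varepsilon-M)^{-1}$. Substitute this point and use $-\log(1-x)-x\le x^2$ for $|x|\le1/2$:
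$$
c\lambda|\Delta|_1\le-\log\det(I-N)-\operatorname{tr}N\le\|N\|_F^2\lesssim\|M\|_F^2\lesssim p\bar k\lambda^2 .
$$

(b) Fix $j$, and put $g=\Omega u_j$, $z=g/\Omega_{jj}$ and $h=\hat z-z$. Here $\Omega_{jj}\asymp1$, $\|z\|_1\lesssim\sqrt{k_j}$, and $h'\Sigma_\varepsilon g=h_j=0$. Thus $h'Ag=h'(Ag-\Sigma_\varepsilon g^\perp)-h'\Sigma_\varepsilon\Pi g$. Lemma 2(b) and (6.1) give
$$|h'Az|\lesssim\omega\|h\|_1+\omega\sqrt{k_j}\,\|h\|_2.$$
Since $z$ has $k_j$ nonzero entries, $\|\hat z\|_1-\|z\|_1\ge\|h\|_1-2\sqrt{k_j}\|h\|_2$. Insert both bounds into the optimality inequality $h'Ah+2h'Az+2\lambda_j(\|\hat z\|_1-\|z\|_1)\le0$. For large $K$ this yields
$$
h'Ah+\lambda_j\|h\|_1\le5\lambda_j\sqrt{k_j}\,\|h\|_2. \tag{6.3}
$$
As $A\succeq0$, we get $\|h\|_1\le5\sqrt{k_j}\|h\|_2$. Hence $h'Ah\ge c_0\|h\|_2^2-C\omega\|h\|_1^2\ge c_0\|h\|_2^2/2$. Now (6.3) gives $\|h\|_2\lesssim\lambda\sqrt{k_j}$ and $\|h\|_1\lesssim\lambda k_j$.

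The first-order conditions in (2.2) give $\hat z_i(A\hat z)_i=-\lambda_j|\hat z_i|$ for $i\ne j$. Therefore
$$
\hat\tau_j^2=(A\hat z)_j=\Omega_{jj}^{-1}+(\Sigma_\varepsilon h)_j+((A-\Sigma_\varepsilon)\hat z)_j=\Omega_{jj}^{-1}+O\big(\lambda\sqrt{k_j}\big).
$$
Row $j$ of $\Delta$ thus has $\ell_1$ norm
$$\|\hat z/\hat\tau_j^2-\Omega_{jj}z\|_1\lesssim\|h\|_1+\lambda\sqrt{k_j}\,\|z\|_1\lesssim\lambda k_j .$$
Sum over $j$. ∎

**Lemma 4** (Row sums). *For both estimators, $\|(\widehat\Theta-\Theta)\iota\|_1\lesssim p\delta$, where $\delta=\bar k\lambda$.*

*Proof.* Let $H=\widehat B'B$ and $\widetilde B=\widehat BH=PB$. By Lemma 2(a) and (6.1),
$$
\|\widetilde B\|_{\max}\lesssim1,\qquad \|\widetilde B-B\|=\|Q\Pi B\|\lesssim\sqrt p\,\omega,\qquad \|H'\widehat\Sigma_f^{-1}H\|\lesssim1 .
$$
The middle bound and (A.2) show that $\widetilde B$ has rank $q$, so $H$ is invertible. The Woodbury formula for $\Theta$, and (3.1) written in the basis $\widetilde B$, give
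$$\Theta\iota=\Omega(\iota-B\beta),\qquad \widehat\Theta\iota=\widehat\Omega(\iota-\widetilde B\hat\beta),$$
where $\beta,\hat\beta\in\mathbb R^q$ solve
$$
(I+B'\Omega B)\beta=B'\Omega\iota,\qquad
(H'\widehat\Sigma_f^{-1}H+\widetilde B'\widehat\Omega\widetilde B)\hat\beta=\widetilde B'\widehat\Omega\iota. \tag{6.4}
$$

The matrices $X=(\iota,B)$ and $\widetilde X=(\iota,\widetilde B)$ have $q+1$ columns and bounded entries. Put $D=\widehat\Omega\widetilde X-\Omega X=\Delta\widetilde X+\Omega(\widetilde X-X)$. By Lemma 3,
$$|D|_1\lesssim|\Delta|_1+\sqrt p\,\|\widetilde B-B\|\lesssim p\delta .$$
Consequently
$$\|\widetilde X'\widehat\Omega\widetilde X-X'\Omega X\|=\|\widetilde X'D+(\widetilde X-X)'\Omega X\|\lesssim p\delta .$$

After division by $p$, the two systems in (6.4) therefore have matrices and right sides that differ by $O(\delta+1/p)=O(\delta)=o(1)$. The first has a bounded right side and a matrix that is at least $(c_0/C_0)I$. Hence the second is nonsingular, so (3.1) is well defined, and $\|\beta\|_2\lesssim1$ and $\|\hat\beta-\beta\|_2\lesssim\delta$. Finally,
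$$
\|(\widehat\Theta-\Theta)\iota\|_1=\Big\|D\begin{pmatrix}1\\-\hat\beta\end{pmatrix}-\Omega B(\hat\beta-\beta)\Big\|_1
\lesssim|D|_1+\sqrt p\,\|B\|\,\delta\lesssim p\delta .\qquad ∎
$$

### 6.1 Proof of Theorem 1

What remains is the ratio step of Callot et al. (2019) and LS. Lemma 4 gives $|\hat a-a|\lesssim\delta$, so $\hat a\ge c_0/2$. Also $\|w\|_1\le\|\Theta\|/a\le\|\Omega\|/a\lesssim1$. By (3.2),
$$
\|\widehat w-w\|_1=\frac1{\hat a}\Big\|\frac{(\widehat\Theta-\Theta)\iota}{p}+(a-\hat a)w\Big\|_1\lesssim\delta=\bar k\lambda .
$$
By Lemma 1, this holds with probability tending to one.

If $\lambda\asymp\omega_T$, then $k\lambda=o_P(\varrho_{1T}d_T)$ and $k\lambda=o_P(\varrho_{2T}\bar d)$. So the hypothesis in (i) or (ii) implies $k\lambda\to0$, and the rate stated there dominates $\bar k\lambda\le k\lambda$. ∎

### 6.2 Proof of Theorem 2

By (3.2), the relative error of the MSFE equals $|a-\hat a|/\hat a$, which is $O(\bar k\lambda)$ on the same event. Parts (i) and (ii) follow as in Subsection 6.1. ∎

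### 6.3 Two Remarks on Nodewise Regression

Neither remark is used in the proofs above.

**Symmetrization.** LS allow a finite-sample repair of the nodewise estimate. It keeps the smaller in modulus of $\widehat\Omega_{ij}$ and $\widehat\Omega_{ji}$, and then replaces any nonpositive eigenvalues. The first step at most doubles $|\Delta|_1$. It does not increase any error outside the support of $\Omega$, and each error on the support remains $O(k\lambda)$. The symmetrized error therefore has absolute row sums $O(k^2\lambda)$, which is $o(1)$ under part (ii) of either theorem. The second step then changes nothing, and those conclusions hold for the repaired estimate too.

**Small penalty constants.** Consistency can fail for a small constant even without factors. Take $q=0$, independent $e_t\sim\mathcal N(0,I)$, $p=T^3$, and $\lambda_j=\lambda=\kappa\omega$ with $0<\kappa<1/3$. Let $y_i\in\mathbb R^T$ be the $i$-th error series. Fix $j$ and put $\xi_i=y_i'y_j/\|y_j\|_2$ for $i\neq j$.

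The $\xi_i$ are independent standard normals, and on average $p^{1/2-o(1)}\gg T$ of them exceed $\sqrt{\log p}$. With probability tending to one we can therefore pick the first $T$ such indices. Give them the regression coefficients $\gamma_i=\|y_j\|_2/(T\xi_i)$, and give all others zero. The residual is orthogonal to $y_j$. Given $y_j$ and the $\xi_i$, its mean square has expectation at most $\|\gamma\|_2^2=O_P(1/\log p)$. The penalty $2\lambda\|\gamma\|_1$ is at most $2\kappa+o_P(1)$. Since $\hat\tau_j^2$ is at most the minimum in (2.2), $\Pr(\hat\tau_j^2\le3\kappa)\to1$ uniformly in $j$. Hence $\operatorname{tr}\widehat\Theta/p\ge1/(3\kappa)-o_P(1)$.

By (2.2), the off-diagonal part of each row of $\widehat\Theta$ has $\ell_1$ norm at most $1/\lambda$. Lasso solutions are almost surely unique when the design has a density (Tibshirani, 2013). Invariance under sign changes of the individual series then makes the variables $\widehat\Theta_{ij}+\widehat\Theta_{ji}$, $i<j$, orthogonal in $L^2$. Their contribution to $\hat a$ has second moment at most $2/(p\lambda^2)\to0$. Thus $\hat a\ge1/(3\kappa)-o_P(1)$ while $a=1$, and the estimated MSFE is inconsistent.
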